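# Online Learning of Switching Dynamics: Shrinking the Relative Entropy Bound in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction with $n$ experts, where the benchmark is the best Markov model of switching between them, chosen in hindsight. Monteleoni proved that a learner using a fixed transition matrix $\Theta$ has regret at most $(T-1)\max_i D(\Theta_i^*\|\Theta_i)$ against the best matrix $\Theta^*$. Known methods that remove this linear term take time exponential in $n^2$. For every $\Theta$ and every $\varepsilon\in(0,1]$, we give a deterministic algorithm that multiplies the term by $\varepsilon$, and also replaces relative entropy by squared Hellinger distance. The price is an additive $n^{O(\log n/\varepsilon)}$, independent of $T$. The amortized time per round is $n^{O(\log n/\varepsilon)}\,\mathrm{polylog}\,T$. Nothing is assumed about the sequence, or about the mixing of either matrix. We show that no mixture of subexponentially many fixed matrices has such a guarantee, and that the exponent $\log n/\varepsilon$ has the optimal order if learning sparse parities with noise is hard.

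# Chapter 1. Introduction

## 1.1 Problem Overview

When a sequence is non-stationary, the expert that predicts it best changes over time. A learner can describe these changes by an $n\times n$ transition matrix $\Theta$, and weight the experts as it would the states of a Hidden Markov Model (HMM). Its performance then depends on how well $\Theta$ was chosen. The main theorem of [Monteleoni, 2003] bounds the cost of a poor choice. On every sequence of length $T$,

$$L_T(\Theta)-L_T(\Theta^*)\;\le\;(T-1)\sum_i\rho_i^*D(\Theta_i^*\|\Theta_i)\;\le\;(T-1)\max_iD(\Theta_i^*\|\Theta_i).\tag{1.1}$$

Here $L_T$ is the cumulative loss, $\Theta^*$ minimizes it, and $\rho^*$ gives the posterior state frequencies under $\Theta^*$. We ask how much of this cost a computationally limited learner, starting from the same $\Theta$, can avoid.

### 1.1.1 Possible Approaches

A sharper analysis of the same algorithm cannot lower the constant in (1.1), because equality holds on some sequences. One could instead average over a grid of matrices, or over all of them. This gives regret $O(n^2\log T)$, but the known implementations take time $T^{O(n^2)}$. One could also fit the matrix by gradient steps or by EM. The loss is not convex in the matrix, however, so these methods carry no general guarantee against $\Theta^*$.

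## 1.2 Related Work

### 1.2.1 Online Learning

Markov models of switching underlie the `Fixed-share` algorithm of Herbster and Warmuth [1998]. Its scalar switching-rate can be learned with regret $\frac12\log T+O(1)$ by discretization [Monteleoni and Jaakkola, 2003; de Rooij and van Erven, 2009]. Monteleoni [2003] lists learning the entire matrix as future work. The closest successor to (1.1) that we know is Lemma 3 of [Koolen and de Rooij, 2013]. It covers transitions constrained to an exponential family, and again concerns a learner whose parameters are fixed.

### 1.2.2 Information Theory

Han *et al.* [2024] give an explicit account of the mixture over all transition matrices, including its redundancy and its computation by dynamic programming.

Faster methods approximate an HMM by a Markov chain on the observations [Sharan *et al.*, 2018]. For data drawn from a stationary HMM with $n$ states and $q$ symbols, this gives risk $O(\log n\log q/\log T)$ per prediction in polynomial time [Han *et al.*, 2024]. These guarantees involve no reference matrix, and do not improve when $\Theta$ is close to $\Theta^*$. They can therefore be far weaker than (1.1).

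Both papers prove hardness by embedding parity problems in HMMs, following Mossel and Roch [2005]. Section 3.2 adapts their constructions.

### 1.2.3 Convex Relaxations

Approximating the square root of a likelihood ratio by a polynomial, and relaxing its square to a positive semidefinite form, has been used to fit Gaussian mixtures [arXiv:2612.38154, 2026]. We use a relaxation of this kind on state paths. Our learner predicts so as to keep a family of test martingales small, which is the principle of defensive forecasting [Vovk *et al.*, 2005]. It weights the tests using the barrier potential of Batson *et al.* [2012]. Controlling iterated sums of high order by those of low order is a theme of rough path theory [Lyons, 1998].

## 1.3 Our Approach

We write the square roots of the unknown transition probabilities as $\sqrt{\theta_{ij}}+\delta_{ij}$, and divide time into blocks. Forgetting the state between blocks costs about $\log n$ per block. When $\delta$ is small, the blocks must be very long for this cost to fall below (1.1), and their state paths cannot be enumerated. We expand in powers of $\delta$ instead.

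On an arbitrary sequence the terms of high degree need not be small. Our main step is to factor all of them, exactly, into terms of low degree on shorter windows. The learner keeps these factors small for every $\delta$ at once, by controlling a single matrix. The degree required does not depend on the block length.

To our knowledge, this is the first algorithm with running time subexponential in $n$ that reduces the linear term of (1.1) by an arbitrary factor for general $\Theta$.

# Chapter 2. Approach and Analysis

## 2.1 Preliminaries

There are $n\ge2$ experts and a known horizon $T\ge2$. Logarithms are natural. In round $t$ the learner chooses a distribution $p_t$ over the experts. It then sees their losses $L(i,t)$ and suffers

$$-\log\sum_ip_t(i)x_t(i),\qquad x_t(i)=e^{-L(i,t)}.$$

Losses may be $+\infty$, provided that one loss in each round is finite.

Let $\Theta=(\theta_{ij})$ be a stochastic matrix with rows $\Theta_i$. The Bayesian learner with transition matrix $\Theta$ and a uniform initial distribution has cumulative loss $L_T(\Theta)$, where

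$$e^{-L_T(\Theta)}=\frac1n\sum_{i_1,\dots,i_T}x_1(i_1)\prod_{t=2}^T\theta_{i_{t-1}i_t}\,x_t(i_t).\tag{2.1}$$

Let $\Theta^*$ minimize $L_T$, and let $Q$ be the distribution on paths that is proportional to the summands of (2.1) at $\Theta^*$. Put $\rho_i^*=\frac1{T-1}\sum_{t<T}Q(i_t=i)$.

We write $D$ for relative entropy, and $H^2(p,p')=\sum_j\bigl(\sqrt{p_j}-\sqrt{p'_j}\bigr)^2$ for squared Hellinger distance. Both are convex in each argument, and $H^2\le\min\{2,D\}$. We use the convention $0\cdot\infty=0$.

### 2.1.1 Existing Relative Loss Bounds

**Theorem 2.1.1** [Monteleoni, 2003] *Inequality (1.1) holds for every stochastic matrix $\Theta$ and every sequence.*

**Proof** We include a short argument that allows $\Theta^*$ to have zero entries. Let $c_{ij}$ be the expected number of transitions from $i$ to $j$ under $Q$, so that $\sum_jc_{ij}=(T-1)\rho_i^*$. By (2.1) and Jensen's inequality,

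$$L_T(\Theta)-L_T(\Theta^*)\le-\log E_Q\prod_{t=2}^T\frac{\theta_{i_{t-1}i_t}}{\theta^*_{i_{t-1}i_t}}\le\sum_{i,j}c_{ij}\log\frac{\theta^*_{ij}}{\theta_{ij}}.$$

Apply this to a matrix $\hat\Theta$ whose $i$th row is proportional to $(c_{ij})_j$ whenever $\rho_i^*>0$. The left side is nonnegative, and the right side equals $-(T-1)\sum_i\rho^*_iD(\hat\Theta_i\|\Theta_i^*)$. Hence $c_{ij}=(T-1)\rho_i^*\theta_{ij}^*$. Substituting this into the display gives (1.1). □

## 2.2 A New Relative Loss Bound

Fix a stochastic matrix $\Theta$ and $0<\varepsilon\le1$. Set

$$k=\left\lceil\frac{2^{12}(\log n+29)}{\varepsilon}\right\rceil,\qquad N=\binom{n^2+2k}{2k}=n^{O(\log n/\varepsilon)}.\tag{2.2}$$

**Theorem 1 (Main Theorem)** *The deterministic algorithm* `Refine`$(\Theta,\varepsilon)$ *uses $T(N\log2T)^{O(1)}$ arithmetic operations. On every sequence, its cumulative loss $L_T^{top}$ satisfies*

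$$L_T^{top}-L_T(\Theta^*)\;\le\;(T-1)\max_{\substack{0\le\mu_i\le\rho_i^*\\ \sum_i\mu_i\le\varepsilon}}\ \sum_i\mu_iD(\Theta_i^*\|\Theta_i)+25N,\tag{2.3}$$

*and in particular*

$$L_T^{top}-L_T(\Theta^*)\;\le\;\varepsilon\,(T-1)\max_iD(\Theta_i^*\|\Theta_i)+25N.\tag{2.4}$$

*Moreover, for every stochastic matrix $\Theta'$, optimal or not,*

$$L_T^{top}-L_T(\Theta')\;\le\;\varepsilon\,(T-1)\max_iH^2(\Theta'_i,\Theta_i)+25N.\tag{2.5}$$

*Finally, $L_T^{top}\le L_T(\Theta)+\log2$.*

**Proof** See Section 2.4 and Appendix A.

### 2.2.1 Interpretation

The first form of (1.1) charges a relative entropy for every transition. Bound (2.3) charges for only the most expensive $\varepsilon$ fraction of the transitions. Bound (2.4) multiplies the second form of (1.1) by $\varepsilon$. Bound (2.5) stays finite even if $\Theta$ forbids transitions that $\Theta^*$ needs, in which case (1.1) is vacuous. By the last assertion, the algorithm also retains (1.1) up to $\log2$.

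The additive term does not depend on $T$, on the distance between the matrices, or on their smallest entries. It is large, however, and we have not optimized the constants. The theorem concerns asymptotic complexity in $n$, and we do not propose the algorithm for practical use. When time $T^{O(n^2)}$ is affordable, the full mixture remains preferable.

## 2.3 Algorithm `Refine`

We first define a sub-algorithm `Block`$(B)$, where $B$ is a power of two. It predicts uniformly in round 1, and divides the remaining rounds into $m=\lceil(T-1)/B\rceil$ blocks of length $B$. The last block is padded with rounds in which $x_t\equiv1$.

Within a block we number the rounds $1,\dots,B$, and call the preceding round $0$. We write $(s,t]=\{s+1,\dots,t\}$, and

$$r_u(i)=\frac{x_u(i)}{\sum_jp_u(j)x_u(j)},$$

where $p_u$ is the sub-algorithm's own distribution.

### Test Polynomials

Let $b_{ij}=\sqrt{\theta_{ij}}$, and let $\delta=(\delta_{ij})$ be $n^2$ indeterminates. A *path* on the window $(s,t]$ is a sequence of states $\sigma=(i_s,\dots,i_t)$. For $U\subseteq(s,t]$ define

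$$z_U(\sigma;\delta)=\prod_{u\in U}\delta_{i_{u-1}i_u}\prod_{u\in(s,t]\setminus U}b_{i_{u-1}i_u}.$$

The *dyadic intervals* are those obtained from $(0,B]$ by repeated halving. Each $c\in\{1,\dots,B-1\}$ is the midpoint $(c^-+c^+)/2$ of exactly one dyadic interval $J_c=(c^-,c^+]$. Put $J_0=J_B=(0,B]$, and $\eta_c=|J_c|/B$.

A *pattern* is a tuple of integers $w=(s,t,a,a')$ with $0\le s<t\le B$ and $0\le a,a'<k$. Its window is $(s,t]$. A set $U\subseteq(s,t]$ is *admissible* for $w$ if it has $a+a'$ elements, of which the first $a$ lie in $J_s$ and the last $a'$ lie in $J_t$. Define

$$f_w=\sum_{U\text{ admissible}}z_U,\qquad\pi_w=2^{-k}\eta_s^2\eta_t^2,\qquad\beta_w=4^{-k}\Bigl(\frac{256}{\eta_s}\Bigr)^{a}\Bigl(\frac{256}{\eta_t}\Bigr)^{a'},$$

and give $w$ the weight $\omega_w=\pi_w\beta_w$. Since $\sum_c\eta_c^2\le2+\sum_{d\ge0}2^d4^{-d}=4$, we have

$$\sum_w\pi_w\le16k^22^{-k}\le1.\tag{2.6}$$

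The *tests* are the patterns together with one further index, $w=0$. It has window $(0,B]$, polynomial $f_0=\sum_{|U|<k}z_U$, and weight $\omega_0=1/(9n)$.

Let $\psi(\delta)\in\mathbb R^N$ list the monomials in $\delta$ of degree at most $2k$. Each test can be written as $f_w(\sigma;\delta)=\phi_w(\sigma)^\top\psi(\delta)$, with a known coefficient vector $\phi_w(\sigma)$. Writing $(s_w,t_w]$ for its window, define for $0\le u\le B$

$$M(u)=\frac IN+\sum_{\text{tests }w}\omega_w\sum_\sigma\phi_w(\sigma)\phi_w(\sigma)^\top\prod_{s_w<v\le\min\{u,t_w\}}r_v(i_v).\tag{2.7}$$

The matrix $G=M(0)$ is positive definite and is the same in every block.

### Predictions

Write $\langle W,M\rangle=\operatorname{tr}(WM)$. `Block`$(B)$ starts with $X=8NG$, and treats each block as follows.

1. Set $Y=X+8G$, $W_1=Y^{-1}$, $W_2=Y^{-1}GY^{-1}$, and
$$W=\frac{W_1}{\langle W_1,G\rangle}+\frac{W_2}{\langle W_2,G\rangle}.$$

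2. In round $u=1,\dots,B$, compute the nonnegative numbers
$$g_u(i)=\sum_{w:\,s_w<u\le t_w}\omega_w\sum_{\sigma:\,i_u=i}\phi_w(\sigma)^\top W\phi_w(\sigma)\prod_{s_w<v<u}r_v(i_v).$$
Predict with a strictly positive distribution $p_u$ such that
$$p_u(i)\sum_jg_u(j)\ge\Bigl(1-\frac1{2B}\Bigr)g_u(i)\quad\text{for all }i.\tag{2.8}$$
For example, normalize $g_u$ and mix in the uniform distribution with weight $1/(2B)$. If $g_u=0$, predict uniformly.

3. Set $X=Y-M(B)$.

Lemma A.1 shows that the inverses exist.

Let $B_0$ be the least power of two that is at least $T-1$, and let $B_j=2^{-j}B_0$ for $0\le j\le\log_2B_0$. `Refine`$(\Theta,\varepsilon)$ is the Bayesian mixture that gives prior weight $2^{-j-2}$ to `Block`$(B_j)$. The remaining weight, which exceeds $1/2$, goes to the learner with fixed matrix $\Theta$.

### Computational Resources

**Lemma 2.3.1** `Block`$(B)$ *can be run with $B(N\log2B)^{O(1)}$ arithmetic operations per block.*

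**Proof** We express the sum in (2.7) as a sum over routes through a graph with layers $u=0,\dots,B$.

For $J_c=(c^-,c^+]$, let the label of $c$ at layer $u$ be "ahead" if $u<c^-$, the number $c$ if $c^-\le u\le c^+$, and "behind" if $u>c^+$. Only $O(\log2B)$ labels occur in a layer. The label determines the sign of $c-u$, and whether $u\in J_c$. Joining labels that occur consecutively for some $c$ gives a layered graph with exactly one route for each $c$.

Now expand $f_w(\sigma;\delta)f_w(\sigma;\delta')$ as a sum over pairs $U,U'$ of admissible sets. Let a node in layer $u$ record:

- the numbers $a,a'$ and the labels of $s$ and $t$;
- the state $i_u$, if $s\le u\le t$;
- the monomials in $\delta$ and in $\delta'$ accumulated so far.

Deleting nodes with $t\le u\le s$ enforces $s<t$. The degrees of the two monomials count the elements of $U$ and $U'$ chosen so far. Admissibility can therefore be checked edge by edge, together with a check that both degrees equal $a+a'$ in the last layer. Routes thus correspond to tuples $(w,\sigma,U,U')$.

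The factors $b_{ij}$ and $r_u(i_u)$ are local. So is $\omega_w$, which splits into one factor charged in layer $s$ and one charged in layer $t$. The test $w=0$ is handled in the same way, without labels. Each layer has $O(k^2nN^2\log^22B)$ nodes, and $k,n\le N$.

A forward pass gives the entries of $M(B)-I/N$, indexed by the final pair of monomials. With $r\equiv1$ it gives $G-I/N$. At the start of the block we also make a backward pass, with $r\equiv1$ and with the entries of $W$ as terminal weights. Then $g_u(i)$ is a sum over the nodes in layer $u$ that have state $i$ and $s<u\le t$. Each node contributes its backward weight times its forward weight before multiplication by $r_u(i)$. The remaining work is matrix arithmetic in dimension $N$. □

The slack in (2.8) allows each $p_u(i)$ to be a multiple of $1/(2nB)$. With this choice, and rational $x_t(i)$ and $b_{ij}$, all numbers have bit length polynomial in $N$, $T$ and the input length. The algorithm thus does not depend on unbounded precision.

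## 2.4 Hierarchical Relative Loss Bound

The following theorem is the core of the analysis.

**Theorem 2** *Let $\Theta'$ be a stochastic matrix and let $h=\max_iH^2(\Theta'_i,\Theta_i)$. If $hB\le2^{-11}k$, then on every sequence the cumulative loss $L_T^B$ of* `Block`$(B)$ *satisfies*

$$L_T^B-L_T(\Theta')\le m(\log n+28)+24N,\qquad m=\lceil(T-1)/B\rceil.$$

**Proof** See Appendix A.

**Proof of Theorem 1** The operation count follows from Lemma 2.3.1. The loss of a Bayesian mixture exceeds that of any component by at most the negative logarithm of the component's prior weight. This gives $L_T^{top}\le L_T(\Theta)+\log2$.

To prove (2.5), take the least $j$ with $hB_j\le2^{-11}k$. It exists because $h\le2$ and $k\ge2^{12}$. If $j=0$ then $m=1$, and otherwise $hB_j>2^{-12}k$. In both cases

$$m\le1+2^{12}(T-1)h/k.$$

Since $T-1>B_0/2$, we have $m>2^{j-1}$, and so $j\le m$. The prior therefore costs $(j+2)\log2\le m+2$. By Theorem 2 and (2.2),

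$$L_T^{top}-L_T(\Theta')\le m(\log n+29)+2+24N\le\varepsilon(T-1)h+(\log n+31)+24N.$$

As $N\ge2k\ge\log n+31$, this proves (2.5).

For (2.3), write $D_i=D(\Theta_i^*\|\Theta_i)$. We may assume that $D_i<\infty$ whenever $\rho_i^*>0$, since otherwise the bound is infinite. Choose a finite $\tau\ge0$ with

$$\sum_{i:\,D_i>\tau}\rho_i^*\;\le\;\varepsilon\;\le\sum_{i:\,D_i\ge\tau}\rho_i^*.$$

Put $\gamma_i=1$ if $D_i\le\tau$, and $\gamma_i=\tau/D_i$ otherwise. Let $\Theta'_i=\gamma_i\Theta_i^*+(1-\gamma_i)\Theta_i$. By convexity,

$$H^2(\Theta'_i,\Theta_i)\le\gamma_iH^2(\Theta_i^*,\Theta_i)\le\tau,\qquad D(\Theta_i^*\|\Theta'_i)\le(D_i-\tau)_+.$$

Adding (2.5) to Theorem 2.1.1, applied with $\Theta'$ in place of $\Theta$, gives

$$L_T^{top}-L_T(\Theta^*)\le(T-1)\Bigl[\varepsilon\tau+\sum_i\rho_i^*(D_i-\tau)_+\Bigr]+25N.$$

Take $\mu_i=\rho_i^*$ where $D_i>\tau$, and $\mu_i=0$ where $D_i<\tau$. Where $D_i=\tau$, choose $\mu_i\in[0,\rho_i^*]$ so that $\sum_i\mu_i=\varepsilon$. The bracket then equals $\sum_i\mu_iD_i$. This proves (2.3), and (2.4) follows. □

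## 2.5 Choosing the Degree

The parameter $\varepsilon$ can itself be learned, subject to a time budget.

**Corollary 2.5.1** *For every $\gamma>0$ there are a constant $C$ and an algorithm, using $O(T^{1+\gamma}+n^2T)$ arithmetic operations, with the following guarantees. Its loss is at most $L_T(\Theta)+\log2$. Against every $\Theta'$ for which $R=(T-1)\max_iH^2(\Theta'_i,\Theta_i)$ is at least $n^{C\log n}$, its regret is at most*

$$C\,R\,\frac{\log^2n}{\log R}.$$

**Proof** For $\varepsilon=1/j$ we have $\log N\le C_0j\log^2n$, with $C_0$ absolute. Let $\gamma'\le1/2$ be a sufficiently small positive multiple of $\gamma$. Mix the fixed-matrix learner, with weight at least $1/2$, and the algorithms `Refine`$(\Theta,1/j)$ for $1\le j\le\gamma'\log T/(C_0\log^2n)$, with weights $1/(2j(j+1))$. This meets the time bound.

Since $R\le2T$, the index $j=\lfloor\gamma'\log(R/2)/(C_0\log^2n)\rfloor$ is in this range when $C$ is large enough. For that index $N\le\sqrt R$. By (2.5) the regret is at most $R/j+25\sqrt R+\log(2j(j+1))$, which has the stated order. □

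# Chapter 3. Lower Bounds

## 3.1 Mixtures of Fixed Matrices

Discretization suffices for a scalar switching-rate. For a full matrix it cannot give Theorem 1.

**Proposition 3.1.1** *Let $n$ divide $T-1$. For every Bayesian mixture of $K$ learners with fixed transition matrices, there is a sequence on which its regret against $\Theta^*$ is at least*

$$\frac{T-1}{n}\log\frac{(n-1)!}{K}.$$

**Proof** For a cyclic permutation $\chi$ of the experts, let $x_t$ be the indicator of $\chi^{t-1}(1)$. Then

$$e^{-L_T(\Theta)}=\frac1n\Bigl(\prod_i\theta_{i\chi(i)}\Bigr)^{(T-1)/n},\qquad L_T(\Theta^*)=\log n.$$

For each stochastic matrix, the products $\prod_i\theta_{i\chi(i)}$ sum to at most one over the $(n-1)!$ choices of $\chi$. So for some $\chi$, all $K$ products are at most $K/(n-1)!$. □

For uniform $\Theta$, all three expressions in (1.1) equal $(T-1)\log n$ on these sequences. If $\log K=o(n\log n)$, the mixture still has regret at least $(1-o(1))(T-1)\log n$. `Refine` has regret at most $2\varepsilon(T-1)+25N$.

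## 3.2 Computationally Bounded Learners

Let $q=2^\ell$, and let $V_1,\dots,V_\kappa$ be known subspaces of $\mathbb F_2^\ell$. A secret $F$ consists of tables $F_j:\{1,\dots,q\}\to V_j$. A *planted* sample is a pair $(a,y)$, where $a\in\{1,\dots,q\}^\kappa$ is uniform and

$$y=F_1(a_1)+\dots+F_\kappa(a_\kappa)+\xi.$$

The noise $\xi$ has independent Bernoulli$(1/4)$ bits. In a *null* sample, $a$ and $y$ are uniform and independent.

**Theorem 3** *Let $n=\kappa q^2+q$, let $\nu\ge2^{11}+20\log(8n)$ be an integer, and let $T=1+\nu(\kappa+1)$. There are matrices $\Theta^F$, and a matrix $\Theta$ not depending on $F$, with $\max_iD(\Theta_i^F\|\Theta_i)=\max_j\log|V_j|$, such that the following holds. Suppose a learner has regret at most $\nu\ell/20$ against every $\Theta^F$ on every sequence. Then one run of the learner distinguishes $\nu$ planted samples from $\nu$ null samples, with each error probability at most $1/8$.*

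**Proof** The experts are the triples $(j,a,z)$ with $1\le j\le\kappa$, $1\le a\le q$, $z\in\mathbb F_2^\ell$, and the pairs $(0,y)$ with $y\in\mathbb F_2^\ell$. Expert $(j,a,z)$ always predicts the symbol $(j,a)$, and expert $(0,y)$ always predicts the symbol $(0,y)$. Thus $x_t$ is the indicator of the experts that are correct.

With $a'$ uniform and $\xi$ fresh noise, $\Theta^F$ makes the transitions

$$\begin{aligned}(0,y)&\to(1,a',F_1(a')),\\(j,a,z)&\to(j+1,a',z+F_{j+1}(a'))\qquad(j<\kappa),\\(\kappa,a,z)&\to(0,z+\xi).\end{aligned}$$

The matrix $\Theta$ replaces each table value $F_j(a')$ by a uniform element of $V_j$. This gives the stated divergence.

Present the symbol $(0,0)$, and then present each sample as $(1,a_1),\dots,(\kappa,a_\kappa),(0,y)$. Answer "planted" if

$$Z=\prod_{t=2}^T\Bigl(q\sum_ip_t(i)x_t(i)\Bigr)\ge8.$$

For null samples, each symbol is uniform over $q$ possibilities given the past. Hence $EZ\le1$, and the error probability is at most $1/8$.

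For planted samples,

$$L_T(\Theta^F)=\log n+\nu\kappa\log q+\Xi,$$

where $\Xi$ is the negative log-probability of the $\nu\ell$ noise bits. Each bit contributes mean less than $0.563$ and variance less than $0.227$. By Chebyshev's inequality, $\Xi\le\nu\ell(\log2-0.1)$ with probability at least $7/8$. The learner's loss in the first round is nonnegative, so on this event

$$\log Z\ge\nu\ell/10-\log n-\nu\ell/20\ge\log8.\qquad\square$$

## 3.3 Implications

Fix $\varepsilon$ and let $\ell$ grow. Suppose a learner satisfies (2.5) with some $N'=N'(n,\varepsilon)\ge1$ in place of $25N$, and runs in time $(nN'T)^{O(1)}$ with an absolute exponent. Take

$$\kappa=\lfloor\ell/(80\varepsilon)\rfloor-1,\qquad\nu=\lceil40N'+2^{11}+20\log(8n)\rceil.$$

Since $H^2\le2$, its regret is at most $2\varepsilon\nu(\kappa+1)+N'\le\nu\ell/20$. Theorem 3 then gives a distinguisher running in time $(nN')^{O(1)}$, where $\log n=\Theta(\ell)$.

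Take $V_j=\mathbb F_2^\ell$, and draw the $\ell$ coordinates of the secret independently. Replacing the coordinates of $y$ by uniform bits, one at a time, yields a distinguisher for the one-bit problem with advantage at least $3/(4\ell)$. This has two conditional consequences.

- With uniform tables, the one-bit problem is $\kappa$-sparse parity with noise, with one variable drawn from each of $\kappa$ groups of size $q$. If achieving this advantage requires time $q^{\Omega(\kappa)}$, then $N'=n^{\Omega(\log n/\varepsilon)}$. The exponent in Theorem 1 then has the optimal order.
- With random linear tables, the one-bit problem is ordinary parity with noise in dimension $d=\kappa\ell$. If this requires time $2^{\Omega(d/\log d)}$, then $N'=n^{\Omega(\log n/(\varepsilon\log\log n))}$.

Bangachev *et al.* [2024] discuss hardness assumptions of both kinds and the relation between them.

If the $V_j$ are lines, the divergence in Theorem 3 is only $\log2$. The same choice of $\kappa$ and $\nu$ then gives a distinguisher even from the weaker form of (2.5) with $D$ in place of $H^2$. In this case one needs the hardness of a planted constraint problem with several overlapping parities per sample, of the kind assumed by Sharan *et al.* [2018].

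# Chapter 4. Conclusion

## 4.1 Summary

The regret bound $(T-1)\max_iD(\Theta_i^*\|\Theta_i)$ can be reduced by any constant factor, for every reference matrix and every sequence. The cost, in additive regret and in amortized time per round, is quasi-polynomial in the number of experts. Mixtures of fixed matrices need exponential size to do the same. If sparse parity with noise is hard, the quasi-polynomial cost of the Hellinger bound (2.5) is necessary.

## 4.2 Future Work

Bound (2.3) gains nothing over the first form of (1.1) when all the divergence lies in rows of total posterior frequency below $\varepsilon$. We do not know whether $\varepsilon(T-1)\sum_i\rho_i^*D(\Theta_i^*\|\Theta_i)$ is attainable at comparable cost. It would also be useful to find a version of the algorithm whose degree is small enough for experiments.

# Appendix A. Proof of Theorem 2

We first show that the learner keeps the matrices (2.7) small on every sequence.

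**Lemma A.1** *Let $M_1,\dots,M_m$ be the values of $M(B)$ in the successive blocks. Then $\sum_{j=1}^mM_j\preceq8(m+N)G$.*

**Proof** Let $\Phi(X)=\operatorname{tr}(GX^{-1})$. We show that $X\succ0$ and $\Phi(X)\le1/8$ are preserved from block to block. Both hold initially.

Assume they hold at the start of a block, so that $Y$, $W_1$, $W_2$ and $W$ are positive definite. From (2.7),

$$\langle W,M(u)-M(u-1)\rangle=\sum_ig_u(i)\bigl(r_u(i)-1\bigr),\qquad\sum_ig_u(i)\le\langle W,M(u-1)\rangle.$$

Since $\sum_ip_u(i)r_u(i)=1$, condition (2.8) gives $\sum_ig_u(i)r_u(i)\le(1-\frac1{2B})^{-1}\sum_ig_u(i)$. So $\langle W,M(u)\rangle$ grows by at most the factor $(1-\frac1{2B})^{-1}$ per round, and at most doubles over the block. It starts at $\langle W,G\rangle=2$. Writing $M=M(B)$, we obtain

$$\langle W_1,M\rangle\le4\langle W_1,G\rangle,\qquad\langle W_2,M\rangle\le4\langle W_2,G\rangle.\tag{A.1}$$

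By the first inequality, the positive semidefinite matrix $Z=Y^{-1/2}MY^{-1/2}$ has trace at most $4\Phi(Y)\le4\Phi(X)\le1/2$. Hence $Y-M\succ0$ and $(I-Z)^{-1}\preceq I+2Z$. With the second inequality in (A.1), this gives

$$\Phi(Y-M)\le\Phi(Y)+2\langle W_2,M\rangle\le\Phi(Y)+8\langle W_2,G\rangle.$$

On the other hand, $Z'=8Y^{-1/2}GY^{-1/2}$ satisfies $0\preceq Z'\prec I$, so $(I-Z')^{-1}\succeq I+Z'$. Thus

$$\Phi(X)=\Phi(Y-8G)\ge\Phi(Y)+8\langle W_2,G\rangle\ge\Phi(Y-M),$$

which completes the induction. After $m$ blocks, $X=8(N+m)G-\sum_jM_j$ is positive definite. □

From now on, set $\delta_{ij}=\sqrt{\theta'_{ij}}-b_{ij}$ and $h_i=\sum_j\delta_{ij}^2\le h$. The rows of $b$ and of $b+\delta$ are nonnegative unit vectors, so

$$\sum_jb_{ij}^2=1,\qquad2\sum_jb_{ij}\delta_{ij}=-h_i,\qquad|\delta_{ij}|\le1.\tag{A.2}$$

For a function $f$ of paths on $(s,t]$, define

$$\|f\|^2=\sum_\sigma f(\sigma)^2\prod_{u\in(s,t]}r_u(i_u),\qquad\|f\|_0^2=\sum_\sigma f(\sigma)^2.$$

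Both sums include all values of the initial state $i_s$. The seminorm $\|\cdot\|$ depends on the data, and $\|\cdot\|_0$ is its special case $r\equiv1$. If $f$ and $f'$ are defined on adjacent windows $(s,t]$ and $(t,t']$, then

$$\|ff'\|\le\|f\|\,\|f'\|.\tag{A.3}$$

Indeed, $\|f\|^2\|f'\|^2$ is a sum of nonnegative terms over all pairs of paths, and $\|ff'\|^2$ keeps only the pairs that agree at time $t$.

The next lemma says that $\beta_w$ normalizes $f_w$.

**Lemma A.2** *If $hB\le2^{-11}k$, then $\beta_w\|f_w\|_0^2\le1$ for every pattern $w$.*

**Proof** Let $w=(s,t,a,a')$. Put $(I_l,\lambda_l)=(J_s,256/\eta_s)$ for $1\le l\le a$, and $(I_l,\lambda_l)=(J_t,256/\eta_t)$ for $a<l\le a+a'$.

On the window $(s,u]$, let $P_{l,u}$ be the sum of $z_U$ over the sets $U=\{u_1<\dots<u_l\}$ with $u_j\in I_j$ for all $j$. Then $P_{0,s}=1$, $P_{l,s}=0$ for $l\ge1$, and $P_{a+a',t}=f_w$. Separating the sets that contain $u$ gives

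$$P_{l,u}=P_{l,u-1}\,b_{i_{u-1}i_u}+\mathbf 1[u\in I_l]\,P_{l-1,u-1}\,\delta_{i_{u-1}i_u},$$

where the second term is absent for $l=0$. By (A.2), for real $y$ and $y'$,

$$\sum_j(yb_{ij}+y'\delta_{ij})^2=y^2-h_iyy'+h_iy'^2\le y^2+h\bigl(\tfrac12y^2+\tfrac32y'^2\bigr).$$

Summing over paths, we find that $\|P_{0,u}\|_0$ is constant in $u$, and that for $l\ge1$

$$\|P_{l,u}\|_0^2\le\|P_{l,u-1}\|_0^2+h\,\mathbf 1[u\in I_l]\Bigl(\tfrac12\|P_{l,u-1}\|_0^2+\tfrac32\|P_{l-1,u-1}\|_0^2\Bigr).$$

Define

$$E_u=\sum_{l=0}^{a+a'}\lambda_1\cdots\lambda_l\,\|P_{l,u}\|_0^2,\qquad\bar\lambda_u=\frac{256}{\eta_s}\mathbf 1[u\in J_s]+\frac{256}{\eta_t}\mathbf 1[u\in J_t].$$

Whenever $u\in I_l$ we have $1\le\lambda_l\le\bar\lambda_u$. It follows that $E_u\le(1+2h\bar\lambda_u)E_{u-1}$. Now $E_s=n\le2^k$ and $\sum_u\bar\lambda_u\le2^9B$. Therefore

$$4^k\beta_w\|f_w\|_0^2\le E_t\le n\exp(2^{10}hB)\le2^ke^{k/2}\le4^k.\qquad\square$$

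On a whole block, the square root of the comparator's path weight is

$$A(\sigma)=\prod_{u=1}^B\sqrt{\theta'_{i_{u-1}i_u}}=\sum_{U\subseteq(0,B]}z_U(\sigma;\delta).$$

This has degree up to $B$ in $\delta$. We now bound its high-degree part in terms of the patterns.

**Lemma A.3** *For any nonnegative values $r_u(i)$,*

$$\|A-f_0\|\le\exp\Biggl(\Bigl(\sum_{\text{patterns }w}\omega_w\|f_w\|^2\Bigr)^{1/2}\Biggr)-1.$$

**Proof** The function $A-f_0$ is the sum of $z_U$ over the sets with $|U|\ge k$. List such a set in increasing order. Divide it into $d=\lfloor|U|/k\rfloor\ge1$ consecutive groups of $k$ elements, followed by a remainder of $a_{d+1}<k$ elements.

For $1\le l\le d$, let $c_l$ be the midpoint of the smallest dyadic interval containing group $l$. Let $a_l$ be the number of elements of that group that are at most $c_l$. The group meets both halves of $J_{c_l}$. Hence $1\le a_l\le k-1$ and $0<c_1<\dots<c_d<B$.

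Put $c_0=0$, $a_0=k$ and $c_{d+1}=B$. The *signature* of $U$ is the sequence of patterns

$$w_l=(c_l,\;c_{l+1},\;k-a_l,\;a_{l+1}),\qquad l=0,\dots,d.$$

Each set $U\cap(c_l,c_{l+1}]$ is admissible for $w_l$.

Conversely, fix a signature, choose any admissible set for each $w_l$, and take the union. Its $l$th group consists of the last $a_l$ elements chosen for $w_{l-1}$ and the first $k-a_l$ elements chosen for $w_l$. These lie in the left and right halves of $J_{c_l}$ respectively. So $J_{c_l}$ is the smallest dyadic interval containing the group, and the union has the given signature.

The sum of $z_U$ over the sets with a given signature is therefore exactly $f_{w_0}f_{w_1}\cdots f_{w_d}$.

Next we compare the weights. Using $\eta_0=\eta_B=1$, $k\ge8$ and $d\ge1$,

$$\prod_{l=0}^d\beta_{w_l}^{-1/2}\le2^{k(d+1)}\prod_{l=1}^d\Bigl(\frac{\eta_{c_l}}{256}\Bigr)^{k/2}\le2^{k(d+1)-4kd}\prod_{l=1}^d\eta_{c_l}^4\le2^{-k(d+1)}\prod_{l=1}^d\eta_{c_l}^4=\prod_{l=0}^d\pi_{w_l}.$$

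Put $y_w=\pi_w\sqrt{\beta_w}\,\|f_w\|$. With (A.3), the last display gives $\|f_{w_0}\cdots f_{w_d}\|\le\prod_ly_{w_l}$.

The patterns in a signature are distinct and are ordered by their windows. Different signatures thus give different nonempty sets of patterns. By the triangle inequality,

$$\|A-f_0\|\le\prod_w(1+y_w)-1\le\exp\Bigl(\sum_wy_w\Bigr)-1.$$

Finally, the Cauchy–Schwarz inequality and (2.6) give $\sum_wy_w\le\bigl(\sum_w\pi_w\beta_w\|f_w\|^2\bigr)^{1/2}$. □

**Proof of Theorem 2** Write $\psi=\psi(\delta)$, and let $S_j=\psi^\top M_j\psi$. By (2.7), with the seminorms of block $j$,

$$S_j=\frac{\psi^\top\psi}{N}+\frac{\|f_0\|^2}{9n}+\sum_{\text{patterns }w}\omega_w\|f_w\|^2.\tag{A.4}$$

The same formula with $\|\cdot\|_0$ gives $\psi^\top G\psi$. In that case each of the three terms is at most one.

- For the first, every entry of $\psi$ lies in $[-1,1]$, by (A.2).
- For the third, apply Lemma A.2 and (2.6).
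- For the second, $\|A\|_0^2=n$ because $\Theta'$ is stochastic. Lemma A.3 with $r\equiv1$ then gives $\|f_0\|_0\le\sqrt n+e-1\le3\sqrt n$.

Thus $\psi^\top G\psi\le3$, and Lemma A.1 yields

$$\sum_{j=1}^mS_j\le24(m+N).\tag{A.5}$$

Let $A_j$ denote $A$ on block $j$. By (A.4) and Lemma A.3,

$$\|A_j\|\le3\sqrt{nS_j}+e^{\sqrt{S_j}}-1\le4\sqrt n\,e^{\sqrt{S_j}}.$$

Since $2\sqrt{S_j}\le1+S_j$ and $\log16<3$, we get

$$\log\|A_j\|^2\le\log n+4+S_j.\tag{A.6}$$

It remains to relate these seminorms to the regret. We return to the global numbering of rounds, and divide (2.1) for $\Theta'$ by $e^{-L_T^B}=\prod_t\sum_ip_t(i)x_t(i)$. This gives

$$e^{L_T^B-L_T(\Theta')}=\sum_{i_1,\dots,i_T}\frac{r_1(i_1)}n\prod_{t=2}^T\theta'_{i_{t-1}i_t}\,r_t(i_t).$$

The first prediction is uniform, so $r_1(i)\le n$. Including the padded rounds does not change the sum, because there $r_t\equiv1$ and the rows of $\Theta'$ sum to one. By (A.3),

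$$e^{L_T^B-L_T(\Theta')}\le\|A_1\cdots A_m\|^2\le\prod_{j=1}^m\|A_j\|^2.$$

Taking logarithms and applying (A.6) and (A.5), we conclude that

$$L_T^B-L_T(\Theta')\le m(\log n+4)+24(m+N)=m(\log n+28)+24N.\qquad\square$$
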